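# Bandwidth Plateaus in Kernel $k$-means: Mirrors and Harmonic Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition found by kernel $k$-means with the RBF kernel stays fixed until the bandwidth reaches a critical value. We ask which partitions keep such a plateau when the data are replaced by the distribution they were drawn from. We consider densities with exponential tails on a connected open subset of $\mathbb R^d$, $d\ge2$. For two clusters, a partition that is fixed on some interval of bandwidths is fixed at every bandwidth. The possible boundaries are exactly the translates of the zero cones of homogeneous harmonic polynomials $h$ with $\int_{\mathbb S^{d-1}}h|h|=0$. For any number of clusters, a plateau forces all clusters to have the same law of pairwise distances, and forces adjacent clusters with different means to be mirror images. We deduce that for a generic density the gaps between critical values vanish as the sample grows.

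**Keywords:** clustering · kernel $k$-means · bandwidth selection · stability · heat equation.

## 1 Introduction

Kernels allow $k$-means to find clusters with curved boundaries, at the price of a bandwidth that must be chosen without labels. Ordozgoiti and Belanche [12] explore this choice through the *critical bandwidth value*, the point at which a growing bandwidth first dislodges the current partition. Their search jumps from one critical value to the next and skips the plateau in between, on which a grid would waste its evaluations.

On a finite data set a plateau may exist only because a moving boundary takes a while to reach the next point. It is natural to ask for plateaus that do not depend on this effect. *Which partitions of a distribution are fixed on a whole interval of bandwidths?* Two small, distant blobs are an obvious example. The interesting case is that of clusters that touch, as they do in any Gaussian mixture.

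We make three contributions. First, we show that a plateau imposes strong geometric constraints for every $k$ (Section 4). Second, for $k=2$ we prove that the critical value is either the current bandwidth or infinity, and we determine exactly which boundaries occur in the second case (Section 5). Third, we return to finite samples and show that, for a generic density, the plateaus of all informative partitions shrink to points (Section 6).

## 2 Related work

Ben-Hur et al. [5] recommend bandwidths around which the clustering changes little, and Leung et al. [8] rank clusterings by their lifetime across scales. Ben-David et al. [4] show that stability under resampling is governed by uniqueness of the optimum, so that symmetry destroys it. The authors of [12] ask whether stability is similarly misleading for the bandwidth. In our setting symmetry plays the opposite role, since it is what produces plateaus.

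The results we know on the bandwidth dependence of kernel $k$-means concern extreme regimes. In [12] every partition is shown to be fixed below a threshold, which tends to zero as a sample grows. Marin et al. [11] describe the limits of small and large bandwidth. For a fuzzy relational method, Costa and Thompson [6] tune bandwidths through a spectral stability condition. We know of no earlier description of the partitions that are fixed on an interval.

Our problem is related to level sets that do not move under the heat flow. Magnanini, Prajapat and Sakaguchi [9,10] study these for constant boundary values and for indicator initial data; see also [13] for sign-changing solutions. Agranovsky and Quinto [2] prove that stationary zero curves of compactly supported planar data lie in systems of equiangular lines, and they conjecture harmonic cones in higher dimensions. This was confirmed for finitely supported data [3] and for certain ruled surfaces in $\mathbb R^3$ [1].

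From this literature we borrow the use of moment polynomials, of their greatest common divisor, and of the fact that the first nonzero one is harmonic. The idea goes back to Lin and Pinkus; see [2] and [1, Prop. 6.1]. These results do not cover our problem, in which the level is an unknown function of time, the support may be unbounded and the dimension is arbitrary. We prove that the level is zero, and then obtain the cone from the sign structure of a partition.

## 3 Preliminaries

Let $\mu$ be a probability measure on $\mathbb R^d$, $d\ge2$. A data set is identified with its empirical measure. A $k$-partition $P=(\pi_1,\dots,\pi_k)$ consists of measurable sets of masses $p_i>0$, taken modulo null sets. We write $\mu_i$ for $\mu$ conditioned on $\pi_i$, and $\bar\pi_i$ for its mean.

**Kernels.** We use the kernel $\exp(-\|x-y\|^2/\sigma)$, with feature map $\phi$, and always write $t=1/\sigma$. Let $m_i=\int\phi\,d\mu_i$ and
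$$u_i(x,t)=\int e^{-t\|x-y\|^2}d\mu_i(y),\qquad E_i(t)=\int u_i(x,t)\,d\mu_i(x),\qquad \delta_i=2u_i-E_i .$$
Then $\|\phi(x)-m_i\|^2=1-\delta_i(x,t)$.

We call $P$ *stable* at $\sigma$ if kernel $k$-means makes no reassignment. By continuity, this means that $\delta_i\ge\delta_j$ on $\operatorname{supp}\mu_i$ for all $i,j$. Let $\Sigma(P)$ be the set of such bandwidths. As in the search of [12], we look upwards: the *critical value* of $P$ at $\sigma\in\Sigma(P)$ is $\inf\{\sigma'>\sigma:\sigma'\notin\Sigma(P)\}$.

We call $P$ *persistent* if $\Sigma(P)$ has an accumulation point in $(0,\infty]$. This holds whenever the critical value exceeds $\sigma$.

**Standard facts.** A set is *negligible* if its $(d-1)$-dimensional Hausdorff measure is zero. Let $Z(q)$ denote the real zero set of a real polynomial $q$.

- **(F1)** If $q$ is irreducible, it divides every polynomial that vanishes on a non-negligible subset of $Z(q)$.
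- **(F2)** A connected open set stays connected when a relatively closed negligible set is removed.
- **(F3)** A signed measure with an exponential moment has a real-analytic Fourier transform, so it is zero if all its moments vanish. For such a measure $\lambda$ on $[0,\infty)$, the function $\int e^{-ts^2}d\lambda(s)$ is analytic for $\operatorname{Re}t>0$ and smooth up to $t=0$. If its zeros accumulate in $[0,\infty)$, its Taylor coefficients at $0$ vanish. If these vanish, then $\lambda=0$, by symmetrization.

**Boundaries.** We call $\mu$ *regular* if $\int e^{\varepsilon\|x\|}d\mu<\infty$ for some $\varepsilon>0$, and $\mu$ has a density that is positive almost everywhere on a connected open set $U$ and zero elsewhere. For $i\ne j$ put
$$\Gamma_{ij}=U\cap\operatorname{supp}\mu_i\cap\operatorname{supp}\mu_j .$$
Two clusters *touch* if $\Gamma_{ij}$ is not negligible. The supports are closed and cover $U$, so by (F2) the graph of touching clusters is connected.

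A point $x\in\Gamma_{ij}$ is *tied* at $\sigma$ if $\delta_i(x,t)=\delta_j(x,t)$. We call $P$ *rigid* if it is stable at some bandwidth and all its boundary points are tied at every bandwidth.

**Lemma 1.** *Every persistent partition of a regular distribution is rigid.*

*Proof.* A point of $\Gamma_{ij}$ is tied at each $\sigma\in\Sigma(P)$. Apply (F3) to $\delta_i(x,\cdot)-\delta_j(x,\cdot)$. ∎

The next lemma collects the tools borrowed from [1,2,9], in a normalization that keeps the degrees low. Let $\nu\neq0$ be a signed measure with an exponential moment, and set
$$u(x,t)=\int e^{-t\|x-y\|^2}d\nu(y),\qquad R_l(x)=\frac1{l!}\int\big(2x\cdot y-\|y\|^2\big)^l\,d\nu(y).$$
Thus $R_l$ is the Taylor coefficient of $t^l$ in $e^{t\|x\|^2}u(x,t)$.

**Lemma 2.**

*(a) $\deg R_l\le l$. If $R_l=0$, all moments of $\nu$ of order $l$ vanish.*

*(b) The first nonzero $R_l$ exists and is harmonic, and*
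$$\Delta R_{l+1}=4(x\cdot\nabla-l)R_l.\tag{1}$$

*(c) All $R_l$ vanish at $x$ if and only if $u(x,\cdot)\equiv0$. In that case $\nu(B)=0$ for every ball $B$ centred at $x$.*

*(d) If $u(x,\cdot)\equiv0$ for all $x$ in a linear subspace $L$, the image of $\nu$ under $y\mapsto(\operatorname{proj}_Ly,\|y\|^2)$ is zero. In particular, if $u$ vanishes on a hyperplane for all $t$, then $\nu$ is odd under reflection in it.*

*Proof.* The degree-$l$ part of $R_l$ is $\frac{2^l}{l!}\int(x\cdot y)^ld\nu$, which gives (a). Both sides of (1) vanish for $l=0$. For $l\ge1$ both equal
$$\frac4{(l-1)!}\int\|y\|^2(2x\cdot y-\|y\|^2)^{l-1}d\nu .$$
Together with (a) and (F3), this gives (b). Part (c) is (F3) for the image of $\nu$ under $y\mapsto\|x-y\|$. In (d) we have $\int e^{\xi\cdot y-t\|y\|^2}d\nu=0$ for all $\xi\in L$ and $t>0$, and uniqueness of the Laplace transform applies. ∎

## 4 Persistent partitions in kernel $k$-means

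A plateau requires the boundaries to stay in place while the kernel changes. The following theorem shows how restrictive this is.

**Theorem 1.** *Let $P$ be a rigid partition of a regular distribution, for instance a persistent one.*

*(a) $E_1=\dots=E_k$. Equivalently, the distance between two independent points of a cluster has the same law for every cluster. Each $\Gamma_{ij}$ lies in the zero set of a nonzero harmonic polynomial.*

*(b) If $\pi_i$ and $\pi_j$ touch and have different means, the reflection that exchanges the means maps $\mu_i$ to $\mu_j$.*

We defer the proof to the appendix. Part (a) implies that all clusters have the same variance and the same diameter. It also shows that a ball and a shell touching it along a sphere never persist, whatever the density.

**A tight example.** Mirror symmetry is also sufficient, in the following form.

**Corollary 1.** *Let $\mu$ be regular with $U$ convex, and let the cluster means be distinct. The following are equivalent:*

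1. *$\Sigma(P)$ is unbounded.*
2. *$P$ is the Voronoi partition of its means, and $\mu_i,\mu_j$ are mirror images whenever $\pi_i,\pi_j$ touch.*
3. *$\Sigma(P)=(0,\infty)$.*

*If these hold and $U=\mathbb R^d$, the reflections generate a finite group that permutes the $\mu_i$ transitively.*

*Proof.* We have $\delta_i(x,t)=1-2t\|x-\bar\pi_i\|^2+O(t^2)$ as $t\to0$. So statement 1 places each cluster in its Voronoi cell, and Theorem 1 gives the rest of statement 2.

Assume statement 2. Mirror images have equal $E_i$, so all $E_i$ agree. Join an interior point $x$ of the $i$-th cell in $U$ to a generic point of the $j$-th by a segment. It passes through a sequence of touching clusters $i=i_0,\dots,i_s=j$. At step $l$, the point $x$ is on the same side of the mirror as $\pi_{i_l}$. It is therefore at least as close to each point of $\pi_{i_l}$ as to the image of that point, and $u_{i_l}(x,t)\ge u_{i_{l+1}}(x,t)$ for all $t$. This proves statement 3, which implies statement 1.

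Finally, let $U=\mathbb R^d$. The family $\mathcal F=\{\mu_i\}$ is generated from any one member by repeatedly reflecting a member in a facet of its support. If $\rho$ is one of these reflections, the same is true of $\rho\mathcal F$. The two families share a member, so they coincide. The group thus permutes the $\mu_i$, and does so transitively because the touching graph is connected. It fixes all directions orthogonal to the affine hull of the means, so it embeds in the symmetric group on $k$ letters. ∎

For example, the chambers of any finite reflection group partition the standard Gaussian in a way that no bandwidth can dislodge, although the distribution has a single mode.

## 5 The case of two clusters

A kernel can separate clusters that have the same mean, and Theorem 1(b) says nothing about those. For $k=2$ we need no assumption on the means. Let $\mathbb S$ be the unit sphere with its uniform probability measure.

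**Theorem 2.** *For a $2$-partition $P$ of a regular distribution, the following are equivalent: $P$ is persistent; $P$ is rigid; $\Sigma(P)=(0,\infty)$.*

*When they hold, there are a point $a$ and a homogeneous harmonic polynomial $h$ of degree $r\ge1$ such that*
$$\pi_1=\{h(x-a)>0\},\qquad \pi_2=\{h(x-a)<0\},\qquad \int_{\mathbb S}h|h|=0.\tag{2}$$
*The two clusters have the same moments of all orders below $r$. If their means differ, or if $d=2$, then $\mu_1$ and $\mu_2$ are mirror images.*

*Conversely, every nonconstant homogeneous harmonic $h$ with $\int_{\mathbb S}h|h|=0$ arises in this way.*

*Proof.* Let $P$ be rigid, and apply Lemma 2 to $\nu=\mu_1-\mu_2$. Theorem 1 gives $E_1=E_2$, so $\delta_1-\delta_2=2u$.

*Step 1: a polynomial determines the clusters.* Let $Z$ be the common zero set of the $R_l$. Rigidity gives $\Gamma_{12}\subset Z$. Conversely, if $x\in Z\cap U$, every ball about $x$ has equal mass under $\mu_1$ and $\mu_2$ by Lemma 2(c). This mass cannot be zero, so $\Gamma_{12}=Z\cap U$.

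Let $G$ be the greatest common divisor of the $R_l$, and let $h$ be the product of its distinct irreducible factors. Let $N$ be the union of $\{h=0,\nabla h=0\}$ and the common zero set of the $R_l/G$. This set is closed, and it is negligible by (F1).

Define $\chi$ on $U\setminus\Gamma_{12}$ to be $1$ on $\operatorname{supp}\mu_1$ and $-1$ on $\operatorname{supp}\mu_2$. It is locally constant. Within $U\setminus N$ the boundary $\Gamma_{12}$ equals $Z(h)$, which is a smooth hypersurface across which $h$ changes sign. The function $\chi$ also changes sign across it, because each of its points lies in both supports. Hence $\chi\operatorname{sign}h$ extends to a locally constant function on $U\setminus N$, and is constant by (F2).

After changing the sign of $h$ if necessary, we have $\pi_1=\{h>0\}$ and $\pi_2=\{h<0\}$. In particular $r=\deg h\ge1$ and
$$\int h\,d\nu>0.\tag{3}$$

*Step 2: the polynomial is harmonic and homogeneous.* Each $R_l$ is divisible by $h$ and has degree at most $l$. Therefore
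$$R_0=\dots=R_{r-1}=0,\qquad R_r=\gamma h,\qquad R_{r+1}=Ah,$$
where $\gamma$ is a constant and $A$ is affine. By Lemma 2(a), the moments of $\nu$ of order below $r$ vanish. If $\gamma=0$, those of order $r$ vanish too, contradicting (3). So $\gamma\ne0$, and $h$ is harmonic by Lemma 2(b). Equation (1) with $l=r$ now reads
$$2\nabla A\cdot\nabla h=4\gamma\,(x\cdot\nabla h-rh).$$
With $a=\nabla A/(2\gamma)$, this is Euler's identity $(x-a)\cdot\nabla h=rh$. Thus $h$ is homogeneous about $a$. From now on we take $a=0$. The relations $R_0=\dots=R_{r-1}=0$ and $R_r=\gamma h$ survive this translation, since they say that $u=\gamma h\,t^r+O(t^{r+1})$.

If the means differ, then $r=1$. If $d=2$, then $Z(h)$ is a union of lines. In either case $u$ vanishes on a hyperplane, and Lemma 2(d) gives a reflection exchanging $\mu_1=\nu^+$ and $\mu_2=\nu^-$.

*Step 3: stability at every bandwidth.* The function $w(x,s)=(4\pi s)^{-d/2}u(x,1/(4s))$ solves the heat equation and vanishes on $Z(h)$. As $s\to0$ it converges in $L^1$ to the density of $\nu$, which is nonnegative on $\Omega=\{h>0\}$.

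Fix $s_0>0$. Let $v$ be the heat flow on $\mathbb R^d$ started at time $s_0$ from the continuous function $v_0=\mathbf 1_\Omega\max(-w(\cdot,s_0),0)$. Then $w+v\ge0$ on the parabolic boundary of $\Omega\times(s_0,\infty)$. It also tends to zero at spatial infinity, uniformly on bounded time intervals. The maximum principle gives
$$w(x,s)\ge-v(x,s)\ge-(4\pi(s-s_0))^{-d/2}\|v_0\|_1\qquad(x\in\Omega,\ s>s_0).$$
As $s_0\to0$ we have $\|v_0\|_1\to0$, so $u\ge0$ on $\Omega$ for all $t$. Likewise $u\le0$ on $\{h<0\}$. Hence $\Sigma(P)=(0,\infty)$. With Lemma 1, this proves the three equivalences.

*Step 4: the integral condition.* We have $0=E_1-E_2=\int u\,d(\mu_1+\mu_2)$. The coefficient of $t^r$ gives $\int h\,d(\mu_1+\mu_2)=0$, that is, $\int|h|\,d\nu=0$.

Let $\tau$ be the image of the measure $\|y\|^r\nu$ under $y\mapsto y/\|y\|$. Let $Y_l$ be its spherical harmonic component of degree $l$, viewed as a homogeneous harmonic polynomial. For unit $x$,
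$$Y_l(x)=\int C_l\big(x\cdot y/\|y\|\big)\,\|y\|^r\,d\nu(y),$$
where the zonal polynomial $C_l$ has degree exactly $l$ and the parity of $l$. If $h(x)=0$, Lemma 2(d) applies to the line through $x$, so $Y_l(x)=0$.

The polynomial field $h\nabla Y_l-Y_l\nabla h$ is thus divergence free and vanishes on $Z(h)$. Its product with $\operatorname{sign}h$ is locally Lipschitz and divergence free almost everywhere. The divergence theorem on the unit ball gives
$$(l-r)\int_{\mathbb S}|h|\,Y_l=0.$$

On $\mathbb S$, the function $Y_r$ is a linear combination of the integrals $\int(x\cdot y)^{r-2j}\|y\|^{2j}d\nu$, with a nonzero coefficient for $j=0$. The $j$-th integral is a nonzero multiple of the degree-$(r-2j)$ part of $R_{r-j}$, which vanishes for $j\ge1$. So $Y_r=\gamma'h$ with $\gamma'\ne0$. Poisson integrals of $\tau$ converge weakly to $\tau$, and therefore
$$0=\int|h|\,d\nu=\int_{\mathbb S}|h|\,d\tau=\lim_{s\uparrow1}\sum_ls^l\int_{\mathbb S}|h|\,Y_l=\gamma'\int_{\mathbb S}h|h| .$$

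*Step 5: the converse.* Given $h$, let $\mu$ have density proportional to $|h(x)|e^{-\|x\|^2}$, and split it by the sign of $h$. Since $\int_{\mathbb S}h=0$, the two parts have equal mass. So $\nu$ has density proportional to $h(x)e^{-\|x\|^2}$. Completing the square and using the mean value property, we obtain
$$u(x,t)=C(t)\,h(x)\,e^{-t\|x\|^2/(1+t)},\qquad C(t)>0.$$
Then $E_1-E_2=2\int u\,d\mu$ is a multiple of $\int_{\mathbb S}h|h|$, which is zero. Hence $\delta_1-\delta_2$ has the sign of $h$ for every $t$. ∎

**Examples.** The integral condition in (2) holds for every $h$ of odd degree, for the XOR pattern $x_1x_2$, and for $x_1^2+x_2^2-x_3^2-x_4^2$. It fails for $2x_3^2-x_1^2-x_2^2$ in $\mathbb R^3$, where the integral is $\frac45-\frac{16}{15\sqrt3}$. So some curved cones occur, while this circular one never does.

In the plane, suppose the density is continuous and positive on $U$. Comparing its values on the two sides of a mirror gives $p_1=p_2$. Such a distribution therefore has a persistent $2$-partition only if it has an axis of symmetry. Conversely, the two sides of such an axis form one, as in the proof of Corollary 1.

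## 6 Consequences for hyperparameter search

Call a regular distribution *$k$-exceptional* if it has a rigid partition with between $2$ and $k$ clusters. We show that samples from any other regular distribution have no lasting plateaus, and that exceptional distributions are rare.

We must exclude partitions that only split off a few outliers. Let $m=\int\phi\,d\mu$ and
$$b_\sigma(P)=\sum_ip_i\|m_i-m\|^2=\sum_ip_iE_i(t)-\|m\|^2 .$$
This is the amount by which $P$ improves the objective, per point, over a single cluster. Fix $k$, $\eta>0$ and $I=[\sigma_0,\sigma_1]\subset(0,\infty)$. A partition with at most $k$ clusters is *$\eta$-informative* if it is stable at some $\sigma\in I$ with $b_\sigma(P)\ge\eta$.

**Lemma 3.** *Let $\mu^n\to\mu$ weakly, with $\mu$ regular, and let $P^n$ be an $\eta$-informative partition of $\mu^n$. There are a subsequence and an $\eta$-informative partition $P$ of $\mu$ with the following properties.*

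*(a) Every limit of points of $\Sigma(P^n)\cap I$ along the subsequence belongs to $\Sigma(P)$.*

*(b) If each $\mu^n$ is regular on the same $U$ as $\mu$, and all boundary points of $P^n$ are tied at $n$ or more bandwidths in $I$, then $P$ is rigid.*

*Proof.* The restrictions $\mu^n|_{\pi_i^n}$ are tight. The functions $\delta_i^n$ are uniformly bounded and locally equicontinuous on $\mathbb R^d\times\{\operatorname{Re}t>0\}$. We may therefore pass to a subsequence along which:

- the number of clusters is constant;
- the restrictions converge weakly to measures $\alpha_i$ with sum $\mu$;
- each $\delta^n_i$ converges locally uniformly to a function $\delta_i$;
- the bandwidths witnessing informativeness converge to some $\sigma_*$.

If $\alpha_i\ne0$, then $\delta_i$ is the function associated with its normalization. Each point of $\operatorname{supp}\alpha_i$ is a limit of points of $\operatorname{supp}\mu_i^n$. So $\delta_i\ge\delta_j$ on $\operatorname{supp}\alpha_i$ at every limit of stable bandwidths in $I$, including $\sigma_*$.

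Discard the $\alpha_i$ that are zero, and add together those that are proportional. For two of the resulting measures, $\delta_i-\delta_j$ is a nonconstant analytic function of $x$, because Gaussian convolution is injective and decays at infinity. Their supports thus meet in a Lebesgue null set, and they define a partition $P$ of $\mu$ satisfying (a). The second formula for $b$ gives $b_{\sigma_*}(P)\ge\eta$. In particular, $P$ has at least two clusters.

For (b), let $x\in U\cap\operatorname{supp}\alpha_i\cap\operatorname{supp}\alpha_j$. For large $n$, a small ball about $x$ meets the supports of $\mu_i^n$ and $\mu_j^n$. The ball is connected, so $i$ is joined to $j$ by a chain of distinct clusters of $P^n$ whose consecutive supports meet inside it. Shrinking the ball along a further subsequence, we may assume that the chain is fixed and that the meeting points tend to $x$.

Let $l,l'$ be consecutive indices, with meeting points $x_n$. The analytic function $(\delta_l^n-\delta_{l'}^n)(x_n,\cdot)$ has at least $n$ zeros in a fixed compact set. By Hurwitz's theorem its limit is identically zero. Summing along the chain gives $\delta_i(x,\cdot)\equiv\delta_j(x,\cdot)$. ∎

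**Theorem 3.** *Let $\mu$ be regular and not $k$-exceptional, and let $X_n$ consist of the first $n$ points of an i.i.d. sequence with law $\mu$. There is a number $M=M(\mu,k,\eta,I)$ such that the following holds almost surely. For every $\varepsilon>0$ and all large $n$, every $\eta$-informative partition $P$ of $X_n$ has $\Sigma(P)\cap I$ covered by $M$ intervals of length $\varepsilon$.*

*Proof.* Lemma 3(b) with $\mu^n=\mu$ shows that, for some $M$, no $\eta$-informative partition of $\mu$ is stable at more than $M$ points of $I$.

Almost surely the empirical measures converge weakly to $\mu$. Suppose the claim fails for some $\varepsilon$ and infinitely many $n$. Each offending partition is then stable at $M+1$ points of $I$ that are pairwise at least $\varepsilon$ apart. Along a subsequence these points converge to $M+1$ distinct limits, and Lemma 3(a) contradicts the choice of $M$. ∎

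Thus, however fine a fixed grid in $I$ may be, on large samples no $\eta$-informative partition is returned at more than $M$ of its points. For the search of [12], only the first output needs to be informative.

**Corollary 2.** *In the setting of Theorem 3, run kernel $k$-means on $X_n$ at increasing bandwidths in $I$. Start at $\sigma_0$, and initialize each run with the previous output. Suppose the first output has $b_{\sigma_0}\ge\eta_0$, for a constant $\eta_0>0$. Then almost surely, for every $\varepsilon>0$ and all large $n$, each output at a bandwidth $\sigma\le\sigma_1-\varepsilon$ has critical value at most $\sigma+\varepsilon$.*

*Proof.* By Fourier inversion, $b_\sigma(P)=\sigma^{d/2}\int W_P(\xi)e^{-\sigma\|\xi\|^2/4}d\xi$ with $W_P\ge0$. Put $s=\sigma_0/2$ and
$$\psi_P(\sigma)=\log\big((s/\sigma)^{d/2}b_\sigma(P)\big).$$
This function is convex by Hölder's inequality, and $\psi_P(s)\le0$. Hence $\psi_P(\sigma)/(\sigma-s)$ is nondecreasing for $\sigma>s$. Iterations at a fixed bandwidth do not decrease $b_\sigma$, so this ratio never decreases during the search. Every output therefore satisfies
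$$b_\sigma\ge\eta:=(2^{-d/2}\eta_0)^{2\sigma_1/\sigma_0}.$$
Apply Theorem 3 with this $\eta$ and intervals of length $\varepsilon/(M+1)$. ∎

It remains to show that the hypothesis on $\mu$ is typical. Fix a bounded connected open set $U$. Let $\mathcal D$ be the set of densities on $U$ that are positive almost everywhere. It is a $G_\delta$ subset of $L^1(U)$, hence a Baire space.

**Proposition 1.** *The densities that are $k$-exceptional for some $k$ form a meagre subset of $\mathcal D$.*

*Proof.* By Lemma 3(b), the densities with a rigid $\eta$-informative partition form a closed set. Countably many choices of $(k,\eta,I)$ cover all exceptional densities. It is thus enough to show that the remaining densities are dense.

Bounded densities are dense in $\mathcal D$. Take one, fix $z\in U$, and define
$$B_s=z+\prod_{l=1}^d\big[e^{-s^l},2e^{-s^l}\big],\qquad H_T=\bigcup_{s\in[T,\infty)}B_s .$$
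Mix in, with arbitrarily small weight, a density that spreads mass proportional to $s^{-2}$ uniformly over $B_s$ for each large integer $s$. The result is not in $L^2$, but it is bounded outside every $H_T$.

Suppose it has a rigid partition with at least two clusters. By Theorem 1(a), all boundaries lie in the zero set of a nonzero polynomial. As $s\to\infty$, a single monomial of its expansion about $z$ dominates all the others on $B_s$. So for large $T$ the connected set $H_T$ meets no boundary, and lies in one cluster. Exactly one of the cluster densities $f_i$ is then outside $L^2$.

By Plancherel's theorem and monotone convergence, $(t/\pi)^{d/2}E_i(t)\to\|f_i\|_2^2$ as $t\to\infty$. This contradicts $E_1=\dots=E_k$. ∎

## 7 Conclusion

We have described the partitions of a regular distribution that resist a change of bandwidth. With two clusters they resist every change, and their boundaries are exactly the cones in (2). With any number of clusters of distinct means, they are assembled from mirror images. For a generic density there are none, so on large samples the critical values fill the search range. A plateau of an informative partition that survives as the sample grows signals that the distribution is exceptional or is not regular, for instance because its support has a gap.

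We leave two questions open. For $k\ge3$ with coinciding means, Theorem 1 gives necessary conditions but no classification. Also, Theorem 3 rests on compactness and gives no rate at which the plateaus shrink.

## Appendix

*Proof of Theorem 1.* Let $\pi_i$ and $\pi_j$ touch. Put $\nu=\mu_i-\mu_j$, define $u$ and $R_l$ as in Lemma 2, and let $c=(E_i-E_j)/2$. Rigidity says that $u(x,t)=c(t)$ on $\Gamma_{ij}$.

The Taylor coefficients of $u-c$ at $t=0$ are polynomials in $x$ that vanish on $\Gamma_{ij}$. They are not all zero. Otherwise (F3) would make $u$ independent of $x$, hence zero, and then $\nu=0$.

Take a nonzero coefficient. It has an irreducible factor $q$ such that $Z(q)\cap\Gamma_{ij}$ is not negligible. By (F1), $q$ divides every coefficient. By (F3), $u=c$ on all of $Z(q)$. Writing $c_l$ for the Taylor coefficients of $c$ and multiplying by $e^{t\|x\|^2}$, we obtain
$$R_l\equiv\sum_{v=0}^{l}c_{l-v}\frac{\|x\|^{2v}}{v!}\pmod q.\tag{4}$$

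We claim that $c\equiv0$. Suppose not. By (F3) there is a least $N$ with $c_N\neq0$.

*Step 1: the leading form of $q$.* Take $l=N+v$ in (4) and recall that $\deg R_l\le l$. By induction on $v$, the polynomial $\|x\|^{2v}$ is congruent modulo $q$ to one of degree at most $N+v$. The case $v=N+1$ shows that the leading form of $q$ divides $\|x\|^{2N+2}$. Since $\|x\|^2$ is irreducible over $\mathbb R$ for $d\ge2$, that leading form is a constant times a positive power of $\|x\|^2$. In particular, it vanishes at every $\zeta\in\mathbb C^d$ with $\zeta_1^2+\dots+\zeta_d^2=0$. We call such vectors isotropic.

*Step 2: $Z(q)$ is a sphere.* Consider the nonzero functional $\Lambda(p)=\int p\,d\nu$ on polynomials. The Laplacian maps the polynomials onto themselves, so a functional that vanishes on all harmonic polynomials factors through $\Delta$. Write $\Lambda=\Lambda_0\circ\Delta^s$ with $s\ge0$ maximal. A maximal $s$ exists because $\Delta^s$ annihilates all degrees below $2s$.

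Then $\Lambda_0$ is nonzero on some homogeneous harmonic polynomial. Let $e$ be the least degree of such a polynomial. Letting $\Lambda_0$ act on the variable $y$, set
$$Q_l(x)=\Lambda_0\big(\|x-y\|^{2l}\big),\qquad L_l(x)=\Lambda_0\big((x\cdot y)^l\big).$$
We have $\Delta_y\|x-y\|^{2l}=2l(2l+d-2)\|x-y\|^{2l-2}$. So $Q_l$ is a multiple of the coefficient of $t^{l+s}$ in $u$, and is congruent to a constant modulo $q$.

For isotropic $\zeta$, the polynomials $(\zeta\cdot y)^l$ are harmonic, and they span the complex homogeneous harmonic polynomials of degree $l$. Hence there is an isotropic $\zeta$ with $L_e(\zeta)\ne0$, while $L_l(\zeta)=0$ for all $l<e$.

Suppose $e\ge1$, and consider
$$F(x)=\sum_{l=0}^{2e}(-1)^l\binom{2e}lQ_l(x)Q_{2e-l}(x)=(\Lambda_0\otimes\Lambda_0)\Big(\big(\|x-y\|^2-\|x-z\|^2\big)^{2e}\Big),$$
where the two factors act on $y$ and $z$. The first expression shows that $F$ is congruent to a constant modulo $q$. In the second, the difference of squared distances is affine in $x$. So $\deg F\le2e$, and the part of $F$ of degree $2e$ is
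$$4^e\sum_{l=0}^{2e}(-1)^l\binom{2e}lL_l(x)L_{2e-l}(x).$$
At $\zeta$ only the term $l=e$ survives, and it is nonzero. This form is therefore the leading form of a multiple of $q$, yet it does not vanish at $\zeta$. That contradicts Step 1.

Thus $e=0$, which means $\Lambda_0(1)\ne0$. Now $Q_1$ is $\Lambda_0(1)\|x\|^2$ plus an affine function, and $q$ divides $Q_1$ minus a constant. Since $\deg q\ge2$ and $Z(q)$ is not negligible, $Z(q)$ is a sphere of positive radius. We move its centre to the origin.

*Step 3: a sphere is impossible.* For any orthogonal map $O$, the Gaussian transform of $\nu-O\nu$ vanishes on the sphere for all $t$. No nonzero harmonic polynomial vanishes on a sphere, so Lemma 2(b,c) gives $\nu=O\nu$. Hence $\nu$, $\mu_i=\nu^+$ and $\mu_j=\nu^-$ are radial.

Let $\omega$ be the uniform probability measure on the sphere, and put $\lambda=2\omega-\mu_i-\mu_j$. For all $t>0$,
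$$\int e^{-t\|z\|^2}d(\nu*\lambda)(z)=\int u\,d\lambda=2c-(E_i-E_j)=0 .$$
The radial measure $\nu*\lambda$ is therefore zero by (F3). The Fourier transforms of $\nu$ and $\lambda$ are real-analytic and their product vanishes, so one of the two measures is zero. But $\nu\ne0$, and $\lambda$ has the nonzero singular part $2\omega$. This contradiction proves that $c\equiv0$.

*Step 4: conclusion.* Touching clusters have $E_i=E_j$, and the touching graph is connected, so all $E_i$ coincide. By (F3), so do the laws of the within-cluster distances. For any pair $i\ne j$, rigidity now gives $u_i-u_j=0$ on $\Gamma_{ij}$ for all $t$. Lemma 2(b,c) supplies a nonzero harmonic polynomial that vanishes there. This proves (a).

For (b), equation (4) now says that $q$ divides every $R_l$. The polynomial $R_1$ has linear part $2x\cdot(\bar\pi_i-\bar\pi_j)\ne0$, so $Z(q)$ is a hyperplane on which $u$ vanishes for all $t$. By Lemma 2(d), which is the classical reflection principle for spherical means [7], $\nu$ is odd across this hyperplane. The reflection thus exchanges $\nu^+=\mu_i$ and $\nu^-=\mu_j$, and with them their means. ∎
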